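# A Short Proof of the Convergence Guarantee for Prompt Caching via Embedding Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt caching lowers the cost of serving large language models (LLMs) by reusing stored responses. To decide when reuse is safe, Zhu, Zhu and Jiao (2024) fine-tune an embedding with the binary cross-entropy loss, and they prove that the prediction error after $N$ samples is $O(N^{-1/4})$. Their proof goes through the population loss, and the shortest alternative we know goes through the Hellinger distance. In this paper, we bound the prediction error directly. For a predictor with error $\Delta$, the likelihood ratio of the dataset is a product of two factors whose means are at most $(1+\Delta)^N$ and $(1-\Delta)^N$. Markov's inequality for each factor then gives the result. The factorization comes from Bretagnolle and Huber (1979). We recover the full theorem, for arbitrary labels in $[0,1]$ and with constant 1, and obtain the known $N^{-1/2}$ rate along the way.

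## 1 Introductions

Calls to an LLM are slow and expensive, and many of them ask for an answer that the model has already produced. A cache of prompts and responses can avoid such calls (Bang, 2023; B. Zhu et al., 2023), provided that the system recognizes when one response serves two prompts.

Zhu, Zhu and Jiao (2024) model the probability of this event as a sigmoid of the cosine similarity of two embeddings, and fit the model to labeled prompt pairs. Their main theorem bounds the expected absolute error of the model fitted with the binary cross-entropy (BCE) loss. A companion theorem treats the squared log difference (SLD) loss with exact labels.

In this paper, we give an elementary proof of the main theorem (Section 3.2). At each prompt pair, a wrong predictor overestimates the probability of one outcome and underestimates that of the other by the same amount. If this amount averages to $\Delta$, the two outcomes contribute factors to the likelihood ratio with means at most $1+\Delta$ and $1-\Delta$. We control the two factors separately, and the identity

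$$(1+\Delta)(1-\Delta)=1-\Delta^2$$

shows that the predictor falls behind the truth. The only probabilistic inequalities needed are Markov's inequality and the union bound. For completeness, we also prove the companion theorem by a classical argument (Section 3.3).

### 1.1 Related works

**Uniform convergence.** The original proof bounds the range of the loss and applies Hoeffding's inequality uniformly over the class. It then derives an excess risk bound, turns this into an $L^2$ bound by strong convexity, and passes to $L^1$ by Cauchy–Schwarz. Of these steps we keep only the union bound.

**Hellinger analysis of the log loss.** The classical analysis of maximum likelihood uses the square root of the likelihood ratio (see Wong and Shen, 1995; Zhang, 2006). Foster and Krishnamurthy (2021) carry it out for labels in $[0,1]$. Their result, restated by Ayoub et al. (2024, Appendix A.2), already implies the $N^{-1/2}$ rate, so that rate is not a contribution of ours. Li and Jun (2025, Theorem 1) and Li, Han and Jun (2026, Proposition 3) obtain absolute error bounds by the same method.

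The shortest treatment we know is that of Wang, Kallus and Sun (2024, Section 2.3). Applied to the present problem, it has five steps:

1. Apply Markov's inequality and a union bound to the square root of the likelihood ratio.
2. Pass to binary labels by Jensen's inequality.
3. Relate the resulting moment to the squared Hellinger distance by completing the square.
4. Compare the Hellinger distance with the absolute error at each input.
5. Average over inputs by Cauchy–Schwarz.

Our proof has counterparts of the first two steps, with Markov's inequality used twice. The last three disappear, because our moment bounds are already expressed in the absolute error. The longer route does prove more: a Hellinger bound gives refinements for probabilities near 0 or 1, which the theorem considered here does not need.

**The Bretagnolle–Huber factorization.** A density ratio $r$ equals $\max(r,1)\cdot\min(r,1)$. These factors have means $1+\mathrm{TV}$ and $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance. Jensen's inequality for each factor gives the bound $\mathrm{KL}\ge-\log(1-\mathrm{TV}^2)$ of Bretagnolle and Huber (1979). The same pairing appears in the proof of Le Cam's inequalities (Tsybakov, 2009, Lemma 2.3). Our step is to factor the likelihood ratio of the whole sample, fractional labels included, and to replace Jensen's inequality by Markov's. We are not aware of an earlier proof of the guarantee along these lines.

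## 2 Preliminaries

We work in the setting of Zhu, Zhu and Jiao (2024). Write $\mathcal Q$ for the set of prompts and $x=(q_1,q_2)\in\mathcal X=\mathcal Q\times\mathcal Q$ for a prompt pair. Let $f(x)=P^\star(q_1=q_2)$ be the true probability that one response answers both prompts. The dataset $\mathcal D=\{(x_i,p_i)\}_{i=1}^N$ consists of i.i.d. examples with

$$x_i\sim\mu,\qquad p_i\in[0,1],\qquad \mathbb E[p_i\mid x_i]=f(x_i).$$

The label distribution is otherwise arbitrary.

**Definition 1 (Predictors).** Let $\Theta$, $\Lambda\subset(0,\infty)$ and $\mathcal C\subset\mathbb R$ be finite sets, and let each $\theta\in\Theta$ specify an embedding $v_\theta:\mathcal Q\to\mathbb R^d\setminus\{0\}$. The class $\mathcal F$ consists of the functions

$$P_{\theta,\lambda,c}(x)=\sigma\big(\mathrm{sim}(v_\theta(q_1),v_\theta(q_2))/\lambda-c\big),\qquad(\theta,\lambda,c)\in\Theta\times\Lambda\times\mathcal C,$$

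where $\mathrm{sim}$ is the cosine similarity and $\sigma(u)=1/(1+e^{-u})$. We call the argument of $\sigma$ the *logit*. Every predictor takes values in $(0,1)$.

**Definition 2 (Prediction error).** For $g:\mathcal X\to(0,1)$, let $\mathrm{err}(g)=\mathbb E_{x\sim\mu}|g(x)-f(x)|$.

The two assumptions are those of the original theorem.

**Assumption 1 (Realizability).** The function $f$ belongs to $\mathcal F$.

**Assumption 2 (Boundedness).** For some $L_\lambda,B_c>0$, we have $\Lambda\subset[L_\lambda,\infty)$ and $\mathcal C\subset[-B_c,B_c]$.

**Additional notations.** We write $\bar t=1-t$, $M=|\Theta||\Lambda||\mathcal C|$ and $B=L_\lambda^{-1}+B_c$. Under Assumption 2 all logits lie in $[-B,B]$. Since $0<\sigma'\le1/4$, the two assumptions give

$$|g(x)-f(x)|\le B/2\qquad\text{for all }g\in\mathcal F,\ x\in\mathcal X.\tag{1}$$

## 3 Algorithms and Theoretical Results

We recall the fine-tuning algorithm in Section 3.1. We then analyze it under the BCE loss (Section 3.2) and the SLD loss (Section 3.3).

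### 3.1 Algorithms for embedding fine-tuning

For a function $g:\mathcal X\to(0,1)$, abbreviate $g_i=g(x_i)$. The two empirical losses are

$$\mathcal L^{\rm BCE}_{\mathcal D}(g)=-\frac1N\sum_{i=1}^N\big(p_i\log g_i+\bar p_i\log\bar g_i\big),\qquad 
\mathcal L^{\rm SLD}_{\mathcal D}(g)=\frac1N\sum_{i=1}^N(\log p_i-\log g_i)^2 .$$

> **Algorithm 1** (Zhu, Zhu and Jiao, 2024). Given $\mathcal D$ and one of the two losses, return any $\hat f=P_{\hat\theta,\hat\lambda,\hat c}$ that minimizes this loss over $\mathcal F$.

### 3.2 Convergence guarantee for binary cross-entropy loss

Inequality (3) below is Theorem 1 of Zhu, Zhu and Jiao (2024), with the implicit constant equal to 1.

**Theorem 1 (BCE loss).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and run Algorithm 1 with the BCE loss. With probability at least $1-\delta$,*

$$\mathrm{err}(\hat f)\le\sqrt{\frac{2\log(2M/\delta)}{N}}.\tag{2}$$

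*If Assumption 2 also holds, then on the same event*

$$\mathrm{err}(\hat f)\le\sqrt{L_\lambda^{-1}+B_c}\,\left(\frac{\log(|\Theta||\Lambda||\mathcal C|/\delta)}{N}\right)^{1/4}.\tag{3}$$

**Remark 1.** As in the original analysis, a cover handles infinite parameter spaces. Suppose that every logit function is within $\eta$, uniformly on $\mathcal X$, of one of $K$ fixed real functions. Under Assumption 1, with probability at least $1-\delta$, every BCE minimizer satisfies $\mathrm{err}(\hat f)\le\eta/4+\sqrt{\eta+2\log(2K/\delta)/N}$. See Appendix A.1.

#### 3.2.1 Proof of Theorem 1

We first compare a single predictor with the truth. Throughout, $\mathcal L$ stands for $\mathcal L^{\rm BCE}_{\mathcal D}$.

**Lemma 1.** *Let Assumption 1 hold, and fix $g:\mathcal X\to(0,1)$ and $\alpha\in(0,1/2)$. With probability at least $1-2\alpha$,*

$$\mathrm{err}(g)^2\le\mathcal L(g)-\mathcal L(f)+\frac{2\log(1/\alpha)}N .$$

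*Proof.* Let $\Delta=\mathrm{err}(g)$. At every $x$ with $g(x)<f(x)$, swap the names of the two outcomes: replace $f(x)$, $g(x)$ and any label observed at $x$ by their complements. This leaves $\Delta$, $\mathcal L(f)$ and $\mathcal L(g)$ unchanged, and the examples remain i.i.d. with $\mathbb E[p_i\mid x_i]=f_i$. We may therefore assume $g\ge f$, so that $\mathbb E[g_i-f_i]=\Delta$.

By the definition of the loss, $e^{N(\mathcal L(f)-\mathcal L(g))}=UV$, where

$$U=\prod_{i=1}^N\Big(\frac{g_i}{f_i}\Big)^{p_i},\qquad V=\prod_{i=1}^N\Big(\frac{\bar g_i}{\bar f_i}\Big)^{\bar p_i}.$$

Bernoulli's inequality, $t^s\le1+s(t-1)$ for $t>0$ and $s\in[0,1]$, gives

$$\Big(\frac{g_i}{f_i}\Big)^{p_i}\le1+\frac{p_i}{f_i}(g_i-f_i),\qquad 
\Big(\frac{\bar g_i}{\bar f_i}\Big)^{\bar p_i}\le1-\frac{\bar p_i}{\bar f_i}(g_i-f_i).$$

Given $x_i$, both $p_i/f_i$ and $\bar p_i/\bar f_i$ have mean 1. Since the examples are independent,

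$$\mathbb E\,U\le(1+\Delta)^N,\qquad \mathbb E\,V\le(1-\Delta)^N .$$

By Markov's inequality, each of $U$ and $V$ exceeds $1/\alpha$ times its mean with probability at most $\alpha$. Hence, with probability at least $1-2\alpha$,

$$e^{N(\mathcal L(f)-\mathcal L(g))}=UV\le\alpha^{-2}(1-\Delta^2)^N\le\alpha^{-2}e^{-N\Delta^2}.$$

Taking logarithms proves the claim. ∎

*Proof of Theorem 1.* Apply Lemma 1 to each $g\in\mathcal F$ with $\alpha=\delta/(2M)$. With probability at least $1-\delta$, its conclusion holds for all of them, and in particular for $\hat f$. Since $f\in\mathcal F$, we have $\mathcal L(\hat f)\le\mathcal L(f)$, which gives (2).

For (3), the case $M=1$ is trivial because then $\hat f=f$. If $M\ge2$, then $2M/\delta\le(M/\delta)^2$, and multiplying the bounds from (1) and (2) gives

$$\mathrm{err}(\hat f)^2\le\frac B2\cdot2\sqrt{\frac{\log(M/\delta)}N}.$$

This is the square of (3). ∎

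### 3.3 Convergence guarantee for squared log difference loss

For the SLD loss, Zhu, Zhu and Jiao (2024) assume exact labels, $p_i=f(x_i)$. A minimizer then fits the data perfectly, so the classical argument of Blumer et al. (1987) applies. The last bound below is their Theorem 2, with constant $1/2$.

**Theorem 2 (SLD loss).** *Let Assumptions 1 and 2 hold, let $p_i=f(x_i)$ for all $i$, and run Algorithm 1 with the SLD loss. For $\delta\in(0,1)$, put $\varepsilon=\log(M/\delta)/N$. With probability at least $1-\delta$,*

$$\mathrm{err}(\hat f)\le\min\{1,B/2\}\cdot\min\{1,\varepsilon\}\le\frac{L_\lambda^{-1}+B_c}{2}\left(\frac{\log(|\Theta||\Lambda||\mathcal C|/\delta)}{N}\right)^{1/4}.$$

Appendix A.2 contains the proof.

**Remark 2.** For $p\in(0,1)$, the function $t\mapsto-p\log t-\bar p\log\bar t$ has its unique minimum at $t=p$. With exact labels and realizability, both losses are therefore minimized by precisely those predictors that agree with $f$ on the sample. In this setting, the factor $\sqrt B$ between the two original bounds reflects no difference between the estimators.

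## 4 Conclusions

In this paper, we proved the BCE guarantee for prompt caching by splitting the likelihood ratio into two factors and applying Markov's inequality to each. The prediction error appears directly in the moment bounds, so no population loss or intermediate divergence is required. Boundedness serves only to put the result in its original form. A natural next question is whether a similarly direct argument yields the refined bounds known for probabilities near 0 or 1.

## A Missing Proofs

### A.1 Proof of Remark 1

Let $u_1,\dots,u_K$ be the covering functions. With probability at least $1-\delta$, the conclusion of Lemma 1 with $\alpha=\delta/(2K)$ holds for every $\sigma\circ u_k$. On this event, choose $u_k$ within $\eta$ of the logit of $\hat f$, and put $g=\sigma\circ u_k$.

As a function of the logit $u$, the loss of one example is $\log(1+e^u)-pu$, whose derivative lies in $[-1,1]$. Hence $\mathcal L(g)\le\mathcal L(\hat f)+\eta\le\mathcal L(f)+\eta$, and so

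$$\mathrm{err}(g)^2\le\eta+\frac{2\log(2K/\delta)}N.$$

Finally, $|\hat f-g|\le\eta/4$ gives $\mathrm{err}(\hat f)\le\mathrm{err}(g)+\eta/4$. ∎

### A.2 Proof of Theorem 2

The truth has SLD loss zero, so $\hat f$ does too. Thus $\hat f(x_i)=f(x_i)$ for every $i$.

A fixed $g\in\mathcal F$ with $s=\mu(g\ne f)>\varepsilon$ agrees with $f$ at all $N$ sample points with probability $(1-s)^N\le e^{-N\varepsilon}=\delta/M$. By the union bound, $\mu(\hat f\ne f)\le\min\{1,\varepsilon\}$ with probability at least $1-\delta$.

By (1), $|\hat f-f|\le\min\{1,B/2\}$ everywhere, which gives the first inequality. The second follows from $\min\{1,\varepsilon\}\le\varepsilon^{1/4}$. ∎
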